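\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\wF}{\widetilde F}

\begin{document}

\title{Sharp existence conditions and stability for fuzzy fractional boundary value problems constrained by variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract}. We study fuzzy Caputo differential inclusions of order $q\in(1,2]$ in $\R^n$, coupled with a monotone variational inequality and integral boundary conditions. For $n\ge2$ we determine exactly which linear growth rates of the data guarantee solvability: they are the rates for which the Green operator is a contraction in some weighted $L^2$ space. No Lipschitz or boundedness condition is needed. For a constant rate we also find the exact scalar threshold. It is strictly larger than the threshold for systems whenever $q<2$, and the ratio of the two is unbounded as $q\to1$. For Lipschitz data we show that the solution map of the perturbed problem is lower, as well as upper, semicontinuous. Two examples illustrate the results.

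\noindent\hrulefill

\section{Introduction}

Fix $J=[0,T]$, a nonempty closed convex set $K\subset\R^m$, and maps $Q:J\times\R^n\to\R^m$ and $S:\R^m\to\R^m$. We write $\SOL(K,Q(t,z)+S(\cdot))$ for the set of $u\in K$ that satisfy the variational inequality (VI)
\begin{equation}\label{VI}
\langle Q(t,z)+S(u),v-u\rangle\ge0\qquad\forall\,v\in K.
\end{equation}
Our subject is the fuzzy fractional differential variational inequality with integral boundary conditions (BFFDVI)
\begin{equation}\label{P}
\left\{\begin{array}{l}
{}^C_0D^q_ty(t)\in[F_{(t,y(t))}]_\alpha+g(t,y(t))u(t),\quad\text{a.e. }t\in J,\\[2pt]
u(t)\in\SOL(K,Q(t,y(t))+S(\cdot)),\quad\text{a.e. }t\in J,\\[2pt]
y(0)=\int_0^Tc_1(s,y(s))\,ds,\quad y(T)=\int_0^Tc_2(s,y(s))\,ds.
\end{array}\right.
\end{equation}
Here $q\in(1,2]$, $\alpha\in[0,1]$, $F$ is a fuzzy mapping, $g$ takes values in $\R^{n\times m}$, and $c_1,c_2$ take values in $\R^n$.

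The systematic study of differential variational inequalities began with Pang and Stewart \cite{PS} in 2008. Fractional inclusions with integral boundary conditions were treated, for example, by Hamani et al.\ \cite{HBG} in 2010. In 2025, Wu et al.\ \cite{Wu} introduced \eqref{P}. Their main theorem \cite[Theorem 3.1]{Wu} gives a solution when $F,g,Q,c_1,c_2$ are bounded, $S$ is monotone and coercive, and $F$ is $L_F$-Lipschitz with
\begin{equation}\label{old}
L_FT^q<\Gamma(q+1)/2.
\end{equation}
They also proved upper semicontinuity of the solution map with respect to parameters, and left lower semicontinuity open.

For bounded data, \eqref{old} can be removed by a standard compactness argument. The real question is how fast the data may grow. For $q=2$, Dirichlet conditions and a growth or Lipschitz constant $L$, the sharp condition $LT^2<\pi^2$ is classical (see \cite{BSW}). For fractional problems the usual criteria bound the absolute value of the Green function or use an associated positive operator; see, e.g., \cite{Cui} and the 2025 refinement \cite{Ax}. For $q<2$ the Green function of \eqref{P} changes sign, and such criteria cannot be sharp (Remark \ref{compare}). In 2024, Chaudhary et al.\ \cite[Theorem 5]{CDH} proved by a comparison argument that scalar solutions with a common initial value do not meet again as long as both $E_{q,q}(-Lt^q)$ and $E_{q,2}(-Lt^q)$ stay positive. Diethelm \cite{Di} applied this to the Dirichlet problem. That condition is not sharp either.

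We give necessary and sufficient conditions. Suppose that the right-hand side and $c_1,c_2$ grow linearly with rates $\ell=(\ell_0,\ell_1,\ell_2)$ in $L^1$. For $n\ge2$, all such problems are solvable if and only if the quantity $\mu(\ell)$ in \eqref{mu} is less than $1$ (Theorem \ref{main}). For $\ell=(L,0,0)$ the exact condition is $LT^q<\lambda_1(q)$ if $n=1$, and $LT^q<\lambda_2(q)$ if $n\ge2$, where (Theorem \ref{const})
\[
\sqrt6\,\Gamma(q+1)\le\lambda_2(q)<\lambda_1(q)\quad(1<q<2),\qquad\lambda_1(2)=\lambda_2(2)=\pi^2.
\]

Three known ideas are used. The reduction of solvability to a homogeneous differential inequality goes back to Lasota and Opial \cite{La,LO}. Optimizing over weights, and the optimality condition for the best weight, come from Doyle's theory of the structured singular value \cite{Do,PD}; see also \cite{BB}. Bang-bang extremals were used for optimal intervals of ordinary differential equations by Jackson \cite{Ja}, among others. For general operators the weighted bound is far from exact \cite{Tr}. The main new point is that, for \eqref{P}, the largest singular value of the Green operator has multiplicity at most two for \emph{every} weight (Lemma \ref{mult}). This makes the bound exact already in the plane.

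Section 2 collects notation and standard tools. Section 3 proves the existence theorems and their sharpness. Section 4 treats stability, Section 5 gives two examples, and Section 6 summarizes the results.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_C$ for the norm of $C(J,\R^n)$, and $L^1_+$ for the nonnegative integrable functions on $J$. A Carath\'eodory function is measurable in $t$ and continuous in $z$. The Hausdorff distance is denoted by $H$, and u.s.c.\ and l.s.c.\ stand for upper and lower semicontinuous. The Mittag-Leffler function is $E_{q,\beta}(\zeta)=\sum_{j\ge0}\zeta^j/\Gamma(qj+\beta)$.

The values of $F$ are normal, fuzzy convex, upper semicontinuous fuzzy subsets of $\R^n$ with compact support. Thus the level sets $\wF(t,z)=[F_{(t,z)}]_\alpha$ are nonempty, compact and convex. An ordinary function is regarded as a crisp fuzzy mapping, whose level sets are singletons.

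Put $k(t)=\max\{t,0\}^{q-1}/\Gamma(q)$ and $I^qh(t)=\int_0^tk(t-s)h(s)\,ds$. Let
\[
G_0(t,s)=k(t-s)-\frac tTk(T-s),\qquad G_1(t,s)=1-\frac tT,\qquad G_2(t,s)=\frac tT,
\]
and define the Green operator by
\[
(\G h)(t)=\sum_{i=0}^2\int_0^TG_i(t,s)h_i(s)\,ds,\qquad h=(h_0,h_1,h_2)\in L^1(J,\R^n)^3.
\]
The kernels are continuous, so $\G$ is compact into $C(J,\R^n)$. In particular, it takes weakly convergent sequences to uniformly convergent ones. Note that $y=\G(h_0,0,0)$ if and only if $y(t)=ct+I^qh_0(t)$ for some $c$ and $y(T)=0$.

\begin{definition}\cite{Wu}
A pair $(y,u)\in C(J,\R^n)\times L^1(J,\R^m)$ is a \emph{mild solution} of \eqref{P} if the second line of \eqref{P} holds and there is an integrable selection $f$ of $\wF(\cdot,y(\cdot))$ such that $f+g(\cdot,y)u$ is integrable and
\[
y=\G\big(f+g(\cdot,y)u,\;c_1(\cdot,y),\;c_2(\cdot,y)\big).
\]
\end{definition}

\begin{definition}
A triple $\ell\in(L^1_+)^3$ is \emph{resonant in $\R^n$} if there are $h\in L^1(J,\R^n)^3$ and $y\ne0$ with
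\begin{equation}\label{hom}
y=\G h,\qquad|h_i(t)|\le\ell_i(t)|y(t)|\quad\text{a.e.},\quad i=0,1,2.
\end{equation}
Otherwise it is \emph{nonresonant in $\R^n$}.
\end{definition}

Given $\ell$, let $\nu$ be the measure on $\Omega=J\times\{0,1,2\}$ that equals $\ell_i(s)\,ds$ on $J\times\{i\}$. A function on $\Omega$ is a triple $v=(v_0,v_1,v_2)$, and a function on $J$ is regarded as a function on $\Omega$ independent of $i$. A \emph{weight} is a positive measurable function $w$ on $\Omega$ with $w$ and $1/w$ bounded. The operator
\[
Av=\G(\ell_0v_0,\ell_1v_1,\ell_2v_2)
\]
is compact on the real scalar space $L^2(w\,d\nu)$. We denote the norm of this space and the operator norm on it by $\|\cdot\|_w$, and set
\begin{equation}\label{mu}
\mu(\ell)=\inf_w\|A\|_w,\qquad\mu(0)=0.
\end{equation}
This number does not depend on $n$.

The next lemma follows from the Dunford--Pettis theorem and Mazur's lemma.

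\begin{lemma}\label{weak}
Let $\zeta_j:J\to\R^d$ be measurable and dominated by one integrable function. Then a subsequence converges weakly in $L^1$ to some $\zeta$. If the sets $W(t)$ are closed and convex and $\operatorname{dist}(\zeta_j(t),W(t))\to0$ a.e.\ along this subsequence, then $\zeta(t)\in W(t)$ a.e.
\end{lemma}

\begin{lemma}\cite{BK}\label{BK}
A set-valued map of a Banach space into itself with nonempty convex values, closed graph and relatively compact range has a fixed point.
\end{lemma}

\section{Existence results for BFFDVI}

For $\ell\in(L^1_+)^3$ we consider the following assumptions.
\begin{enumerate}
\item[(H$_1$)] $\wF(\cdot,z)$ is measurable for every $z$, and $\wF(t,\cdot)$ is u.s.c.\ for a.e.\ $t$.
\item[(H$_2$)] $g,Q,c_1,c_2$ are Carath\'eodory functions, and $S$ is continuous and monotone on $K$.
\item[(H$_3$)] There is $a\in L^1_+$, and for each $R>0$ there is $a_R\in L^1_+$, such that for a.e.\ $t$ and all $|z|\le R$
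\[
|c_i(t,z)|\le a(t)+\ell_i(t)|z|\quad(i=1,2),
\]
and \emph{some} $f\in\wF(t,z)$ and $u\in\SOL(K,Q(t,z)+S(\cdot))$ satisfy
\begin{equation}\label{growth}
|f+g(t,z)u|\le a(t)+\ell_0(t)|z|,\qquad|f|+|u|\le a_R(t).
\end{equation}
\end{enumerate}

\begin{remark}\label{source}
Suppose that (H$_2$) holds and that $S$ is coercive as in \cite{Wu}: there are $u_0\in K$ and $\gamma,r>0$ with $\langle S(u),u-u_0\rangle\ge\gamma|u|^2$ for $u\in K$, $|u|\ge r$. Taking $v=u_0$ in \eqref{VI} shows that every solution satisfies
\[
|u|\le|Q(t,z)|/\gamma+|u_0|+r.
\]
The same bound holds for the VI on the intersection of $K$ with a large ball, which is solvable by the Hartman--Stampacchia theorem. Hence \eqref{VI} is solvable. Now let
\[
|g|\le\eta_g,\qquad|Q(t,z)|\le a(t)+\ell_Q(t)|z|,\qquad\operatorname{dist}(0,\wF(t,z))\le a(t)+\ell_F(t)|z|,
\]
with $a,\ell_Q,\ell_F\in L^1_+$. Then \eqref{growth} holds with a larger $a$ and $\ell_0=\ell_F+\eta_g\ell_Q/\gamma$.

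In particular, the hypotheses of \cite[Theorem 3.1]{Wu} imply (H$_1$)--(H$_3$) with $\ell=0$, whether or not \eqref{old} holds. If the bound on $F$ is required only at $z=0$, they imply (H$_1$)--(H$_3$) with $\ell=(L_F,0,0)$.
\end{remark}

\begin{lemma}\label{apriori}
If $\ell$ is nonresonant in $\R^n$, there is $C$ such that
\begin{equation}\label{est}
\|y\|_C\le C\sum_{i=0}^2\big\|(|h_i|-\ell_i|y|)_+\big\|_{L^1}\qquad\text{whenever }y=\G h.
\end{equation}
The nonresonant triples form an open subset of $(L^1_+)^3$.
\end{lemma}

\begin{proof}
If \eqref{est} fails, there are $y^j=\G h^j$ with $\|y^j\|_C=1$ for which the sum tends to $0$. Let $\tilde h^j_i(t)$ be the projection of $h^j_i(t)$ onto the ball of radius $\ell_i(t)|y^j(t)|$ about $0$. Then $h^j-\tilde h^j\to0$ in $L^1$. Along a subsequence $\tilde h^j$ converges weakly to some $h$, so $y^j\to y=\G h$ uniformly and $\|y\|_C=1$. Lemma \ref{weak} gives $|h_i|\le\ell_i|y|$, a contradiction. Finally, \eqref{est} shows that $\ell'$ is nonresonant if $C\sum_i\|\ell_i'-\ell_i\|_{L^1}<1$.
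\end{proof}

\begin{lemma}\label{alt}
Every BFFDVI in $\R^n$ satisfying (H$_1$)--(H$_3$) has a mild solution if and only if $\ell$ is nonresonant in $\R^n$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Nonresonance is sufficient.

Let $R=3C\|a\|_{L^1}+1$ with $C$ from \eqref{est}, and let $\pi$ be the projection of $\R^n$ onto the ball $|z|\le R$. For $|z|\le R$, let $W(t,z)$ consist of all triples $(f,u,f+g(t,z)u)$ with $f,u$ as in (H$_3$). For other $z$ put $W(t,z)=W(t,\pi z)$. The solution set of a continuous monotone VI is closed and convex by Minty's lemma. So $W$ has nonempty compact convex values and is integrably bounded. For a.e.\ $t$ the map $W(t,\cdot)$ is bounded and has a closed graph, hence is u.s.c.

For fixed $z$ the graph of $W(\cdot,z)$ is measurable, since \eqref{VI} need only be tested on a countable dense subset of $K$. By Aumann's selection theorem, $W(\cdot,z)$ has a measurable selection. Approximating $y\in C(J,\R^n)$ by step functions and using Lemma \ref{weak}, we find that $W(\cdot,y(\cdot))$ has one too. Set
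\[
\Phi(y)=\big\{\G\big(h_0,c_1(\cdot,\pi y),c_2(\cdot,\pi y)\big):(f,u,h_0)\text{ is a measurable selection of }W(\cdot,y(\cdot))\big\}.
\]
The values of $\Phi$ are nonempty and convex. Its range is relatively compact because $\G$ is compact. Its graph is closed by Lemma \ref{weak}, the upper semicontinuity of $W(t,\cdot)$, and dominated convergence in the terms $c_i$. Lemma \ref{BK} gives a fixed point $y=\G h$, and $|h_i|\le a+\ell_i|y|$. By \eqref{est}, $\|y\|_C<R$. Thus $\pi y=y$, and $y$ together with the corresponding $u$ is a mild solution.

\textbf{Step 2.} Nonresonance is necessary.

Let \eqref{hom} hold with $y\ne0$. Put $M_i=h_iy^\top/|y|^2$ where $y\ne0$, and $M_i=0$ elsewhere. Then $|M_i|\le\ell_i$ and $M_iy=h_i$. Write $Mx=(M_0x,M_1x,M_2x)$ for $x\in C(J,\R^n)$. The operator $M\G$ is compact on $L^1(J,\R^n)^3$ and fixes $h\ne0$. By the Fredholm alternative, some $e$ lies outside the range of $\mathrm{Id}-M\G$.

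Take $\wF(t,z)=\{M_0(t)z+e_0(t)\}$, $c_i(t,z)=M_i(t)z+e_i(t)$, $g=0$, $Q=0$, $K=\R^m$ and $S(u)=u$. These data satisfy (H$_1$)--(H$_3$). If $(x,u)$ were a mild solution, then $h'=Mx+e$ would satisfy $x=\G h'$, and so $h'-M\G h'=e$. This is impossible.
\end{proof}

It remains to decide which triples are resonant. The following lemma is the key.

\begin{lemma}\label{mult}
Let $\ell\ne0$ and let $w$ be a weight. Then the kernel of $A$ is nonzero $\nu\otimes\nu$-a.e., and the space $\mathcal E=\ker(A^*A-\|A\|_w^2)\subset L^2(w\,d\nu)$ has dimension at most $2$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We factor the kernel.

For $t\in J$ and $0\le s<T$ define
\[
\begin{array}{lll}
\kappa(s,1)=1,\quad&\kappa(s,0)=k(T-s),&\kappa(s,2)=-1,\\[3pt]
r_t(s,1)=1,&r_t(s,0)=\Big(\dfrac{(t-s)_+}{T-s}\Big)^{q-1},\quad&r_t(s,2)=0.
\end{array}
\]
Then
\begin{equation}\label{factor}
G_i(t,s)=\big(r_t(s,i)-t/T\big)\,\kappa(s,i).
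\end{equation}
For $0<t<T$ the function $r_t(\cdot,0)$ is strictly decreasing on $[0,t]$ and zero afterwards, so it equals $t/T$ at most once. This proves the first assertion, and hence $\|A\|_w>0$.

Put $o(s,1)=-1$, $o(s,0)=s$ and $o(s,2)=T+1$. Every $r_t$ is a nonincreasing function of $o$. Therefore any two sets of the form $\{r_t>b\}$ are nested, and
\begin{equation}\label{como}
\big(r_t(\omega)-r_t(\omega')\big)\big(r_{t'}(\omega)-r_{t'}(\omega')\big)\ge0\qquad\text{for all }t,t',\omega,\omega'.
\end{equation}

\textbf{Step 2.} On a hyperplane, $A$ gives rise to a positive kernel.

Let $N=\{v:\int\kappa v\,d\nu=0\}$. This is the orthogonal complement of $\kappa/w$ in $L^2(w\,d\nu)$; let $\Pi$ be the orthogonal projection onto it. Let $Z=\int\kappa^2w^{-1}d\nu$, let $P$ be the probability measure $Z^{-1}\kappa^2w^{-1}d\nu$, and put $\bar r_t=\int r_t\,dP$. By \eqref{factor},
\[
(A\Pi v)(t)=\langle r_t\kappa/w,\Pi v\rangle_w=\langle(r_t-\bar r_t)\kappa/w,v\rangle_w.
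\]
So the kernel of $(A\Pi)(A\Pi)^*$ with respect to $w\,d\nu$ is
\[
V(t,t')=Z\int(r_t-\bar r_t)(r_{t'}-\bar r_{t'})\,dP
=\frac Z2\iint\big(r_t(\omega)-r_t(\omega')\big)\big(r_{t'}(\omega)-r_{t'}(\omega')\big)\,dP(\omega)\,dP(\omega').
\]
Let $U=\{(t,i)\in\Omega:V(t,t)>0\}$. The kernel vanishes off $U\times U$. We claim that it is strictly positive on $U\times U$. If neither $r_t$ nor $r_{t'}$ is $P$-a.e.\ constant, choose $b,b'$ so that $\{r_t>b\}$ and $\{r_{t'}>b'\}$ have probability in $(0,1)$. These sets are nested. Hence their intersection has positive probability, and so does the intersection of their complements. The product in \eqref{como} is positive when $\omega$ lies in the first intersection and $\omega'$ in the second. The claim follows.

\textbf{Step 3.} We count dimensions.

If $\mathcal E\cap N=\{0\}$, then $\dim\mathcal E\le1$. Otherwise $\|A\Pi\|_w=\|A\|_w>0$, and $\mathcal E\cap N$ lies in the top eigenspace of $(A\Pi)^*(A\Pi)$. That eigenspace has the same dimension as the top eigenspace of $(A\Pi)(A\Pi)^*$.

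We now use Jentzsch's argument. A top eigenfunction $\phi$ of $(A\Pi)(A\Pi)^*$ vanishes off $U$. It cannot change sign, since $|\phi|$ would then have a larger Rayleigh quotient. The eigenvalue equation then shows that $\phi\neq0$ a.e.\ on $U$. Two such functions cannot be orthogonal. Thus $\dim(\mathcal E\cap N)\le1$, and $\dim\mathcal E\le2$.
\end{proof}

\begin{lemma}\label{vector}
If $\mu(\ell)<1$, then $\ell$ is nonresonant in every $\R^n$. If $\mu(\ell)\ge1$, then $\ell$ is resonant in $\R^2$.
\end{lemma}

\begin{proof}
Let $\|A\|_w<1$ and let \eqref{hom} hold. Write $h_i=\ell_iv_i$ with $|v_i|\le|y|$. Applying $A$ to each coordinate gives $\|v\|_w\le\|y\|_w\le\|A\|_w\|v\|_w$. So $h=0$ and $y=0$.

Now let $\mu(\ell)\ge1$. We construct a planar solution of \eqref{hom} in three steps.

\textbf{Step 1.} There is a best piecewise constant weight.

Divide each $J\times\{i\}$ into $p$ equal intervals, and let $\Omega_1,\dots,\Omega_d$ be those of positive $\nu$-measure. On $L^2(\nu)$, let $P_j$ be multiplication by the indicator of $\Omega_j$. For $x\in\R^d$ put $X=\sum x_jP_j$. The norm of $e^XAe^{-X}$ on $L^2(\nu)$ is $\|A\|_w$ for the weight equal to $e^{2x_j}$ on $\Omega_j$. This norm is continuous in $x$ and is unchanged when a constant is added to all $x_j$. It is at least $e^{x_j-x_l}\|P_jAP_l\|$, and $P_jAP_l\ne0$ by Lemma \ref{mult}. Hence it attains a minimum $\sigma\ge\mu(\ell)\ge1$.

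Fix a minimizer $X$, and put $B=e^XAe^{-X}$ and $\mathcal E=\ker(B^*B-\sigma^2)$. By Lemma \ref{mult}, $1\le\dim\mathcal E\le2$.

\textbf{Step 2.} There is $v\in L^2(\nu;\R^2)$ of norm one with
\begin{equation}\label{balance}
\int_{\Omega_j}|Av|^2\,d\nu=\sigma^2\int_{\Omega_j}|v|^2\,d\nu,\qquad j=1,\dots,d.
\end{equation}

Consider the quadratic map $\Delta(\phi)=(\|P_jB\phi\|^2-\sigma^2\|P_j\phi\|^2)_{j\le d}$ on $\mathcal E$. We claim that $0$ lies in the convex hull of $\{\Delta(\phi):\phi\in\mathcal E,\ \|\phi\|=1\}$. If not, there is $\xi\in\R^d$ with $\xi\cdot\Delta(\phi)<0$ for all these $\phi$. Put $\Xi=\sum\xi_jP_j$ and $B_\varepsilon=e^{\varepsilon\Xi}Be^{-\varepsilon\Xi}$. Uniformly on the unit sphere of $L^2(\nu)$,
\[
\|B_\varepsilon\phi\|^2=\|B\phi\|^2+2\varepsilon\Theta(\phi)+O(\varepsilon^2),\qquad
\Theta(\phi)=\langle\Xi B\phi,B\phi\rangle-\langle\Xi\phi,B^*B\phi\rangle.
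\]
By minimality there are unit vectors $\phi_\varepsilon$ with $\|B_\varepsilon\phi_\varepsilon\|\ge\sigma$. Since $\|B\|=\sigma$, it follows that $\|B\phi_\varepsilon\|\to\sigma$ and $\liminf\Theta(\phi_\varepsilon)\ge0$ as $\varepsilon\downarrow0$. Let $\phi$ be the weak limit of a subsequence. Compactness of $B$ gives $\|B\phi\|=\sigma$. So $\|\phi\|=1$, $\phi\in\mathcal E$, and the convergence is strong. Then $\xi\cdot\Delta(\phi)=\Theta(\phi)\ge0$, a contradiction.

Thus $\sum_l\theta_l\Delta(\phi_l)=0$ for some convex combination. The operator $\sum_l\theta_l\,\phi_l\otimes\phi_l$ on $\mathcal E$ is positive semidefinite and has trace one. As $\dim\mathcal E\le2$, it equals $f_1\otimes f_1+f_2\otimes f_2$ with $f_1,f_2\in\mathcal E$ not both zero. Since $\Delta$ is quadratic, $\Delta(f_1)+\Delta(f_2)=0$. The function $v=(e^{-X}f_1,e^{-X}f_2)$, normalized, satisfies \eqref{balance}.

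\textbf{Step 3.} We let $p\to\infty$.

Denote the function from Step 2 by $v^p$, and put $y^p=Av^p$. Along a subsequence, $v^p\to v$ weakly in $L^2(\nu;\R^2)$ and $y^p\to y=Av$ uniformly. Summing \eqref{balance} gives $\int|y^p|^2d\nu\ge1$, so $y\ne0$. Let $I\subset J$ be an interval, and let $I_p$ be the union of the subintervals of length $T/p$ that meet it. By \eqref{balance} and $\sigma\ge1$,
\[
\int_I\ell_i|v_i|^2\le\liminf_p\int_{I}\ell_i|v_i^p|^2\le\lim_p\int_{I_p}\ell_i|y^p|^2=\int_I\ell_i|y|^2.
\]
Lebesgue's differentiation theorem gives $\ell_i|v_i|\le\ell_i|y|$ a.e. So \eqref{hom} holds with $h_i=\ell_iv_i$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $q\in(1,2]$ and $\ell\in(L^1_+)^3$.
\begin{enumerate}[(i)]
\item If $\mu(\ell)<1$, then, in every dimension, each BFFDVI \eqref{P} satisfying (H$_1$)--(H$_3$) has a mild solution.
\item If $\mu(\ell)\ge1$, then for every $n\ge2$ some BFFDVI satisfying (H$_1$)--(H$_3$) has no mild solution. Its data can be taken crisp and affine in $z$.
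\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemmas \ref{alt} and \ref{vector}, noting that resonance in $\R^2$ implies resonance in $\R^n$ for $n\ge2$.
\end{proof}

By Remark \ref{source}, \cite[Theorem 3.1]{Wu} is contained in the case $\ell=0$.

We turn to $\ell=(L,0,0)$ with a constant $L$. By rescaling time, resonance depends only on $q$, $n$ and $LT^q$, and $\mu(L,0,0)=LT^q/\lambda_2(q)$, where
\begin{equation}\label{lam2}
\frac1{\lambda_2(q)}=\inf_w\Big\|\,v\mapsto\int_0^1G_0(\cdot,s)v(s)\,ds\,\Big\|_{L^2(w\,dt)\to L^2(w\,dt)}\qquad(T=1).
\end{equation}
For the scalar case, let $\varphi$ be the unique continuous solution on $[0,\infty)$ of the Volterra equation
\begin{equation}\label{phi}
\varphi=k-I^q|\varphi|,\qquad\text{and put}\qquad D(x)=x-\int_0^x(x-s)|\varphi(s)|\,ds.
\end{equation}

\begin{lemma}\label{scalar}
The function $D$ has a unique positive zero $X_q$, and $(L,0,0)$ is nonresonant in $\R$ if and only if
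\[
LT^q<\lambda_1(q):=X_q^{\,q}.
\]
The function $\varphi$ has a unique positive zero $x_q$, which is the first positive zero of $E_{q,q}(-x^q)$. Moreover $x_q<X_q$ for $q<2$, and $x_2=X_2=\pi$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We locate the zeros.

For $x>0$,
\begin{equation}\label{ratios}
\frac{\varphi(x)}{k(x)}=1-\int_0^x\Big(1-\frac sx\Big)^{q-1}|\varphi(s)|\,ds,\qquad
\frac{D(x)}x=1-\int_0^x\Big(1-\frac sx\Big)|\varphi(s)|\,ds.
\end{equation}
Both ratios decrease strictly from $1$ to $1-\int_0^\infty|\varphi|$. Suppose this limit were nonnegative. Then $\varphi$ would be positive and integrable, with Laplace transform $1/(1+p^q)$. The derivative of this transform at $p=0$ vanishes, so $\int_0^\infty x\varphi(x)\,dx=0$, which is absurd. Hence each ratio has exactly one zero. For $q<2$ the first ratio is strictly smaller than the second, so $x_q<X_q$. For $q=2$ they coincide. On $[0,x_q]$ the equation for $\varphi$ is linear and gives $\varphi(x)=x^{q-1}E_{q,q}(-x^q)$, which is $\sin x$ when $q=2$.

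\textbf{Step 2.} We prove an identity.

Put $\psi(s)=\varphi(T-s)$, so that $\psi(s)=k(T-s)-\int_s^Tk(t-s)|\psi(t)|\,dt$. Let $y(t)=ct+I^qh(t)$ with $h\in L^1(J,\R)$. Fubini's theorem gives
\[
\int_0^T\psi h=y(T)-cT-\int_0^T|\psi(t)|\,(y(t)-ct)\,dt,
\]
that is,
\begin{equation}\label{id}
y(T)=cD(T)+\int_0^T\big(\psi h+|\psi|y\big).
\end{equation}

\textbf{Step 3.} We identify the threshold.

The case $L=0$ is trivial, so we rescale to $L=1$. Let $y=ct+I^qh\not\equiv0$ with $|h|\le|y|$. Gronwall's inequality gives $c\ne0$, say $c>0$. As $h$ is bounded, $y>0$ just to the right of $0$. If $y$ has a first positive zero $\tau$, apply \eqref{id} with $\tau$ in place of $T$. The integrand is nonnegative, so $D(\tau)\le0$. Thus
\begin{equation}\label{disc}
y\text{ has no zero in }(0,X_q).
\end{equation}
This gives nonresonance for $T<X_q$.

Let $T\ge X_q$. For $b\in L^\infty(J)$, let $y[b]$ be the solution of $y=t+I^q(by)$. By Gronwall's inequality, $b\mapsto y[b]$ is continuous from $L^\infty$ to $C$. Put $b_0=-\operatorname{sgn}\psi$. Then \eqref{id} gives $y[b_0](T)=D(T)\le0$, while $y[0](T)=T$. So $y[rb_0](T)=0$ for some $r\in(0,1]$, which is resonance.
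\end{proof}

Scalar resonance implies $\mu\ge1$ by Lemma \ref{vector}, so $\lambda_2(q)\le\lambda_1(q)<\infty$.

\begin{lemma}\label{gap}
If $1<q<2$, then $\lambda_2(q)<\lambda_1(q)$.
\end{lemma}

\begin{proof}
Take $T=X_q$ and keep the notation $\psi$, $b_0$, $y[b]$. It suffices to show that $(L,0,0)$ is resonant in $\R^2$ for some $L<1$. By \eqref{id} and \eqref{disc}, $y_*=y[b_0]$ vanishes at $T$ and is positive on $(0,T)$. The function $\psi$ vanishes at $s_0=T-x_q\in(0,T)$. We add to $y_*$ a small transverse component, driven near $s_0$.

\textbf{Step 1.} We choose the transverse component.

Let $I\subset(0,T)$ be a compact interval with $s_0$ in its interior. By \eqref{phi}, $\varphi$ is $C^1$ on $(0,\infty)$, so $|\psi(s)|\le C_0|s-s_0|$ on $I$. For small $\delta>0$ put
\[
\chi(s)=\frac{\mathbf 1_{(\delta^2,\delta)}(s-s_0)}{(s-s_0)\log(1/\delta)},\qquad z=\G(\chi,0,0).
\]
Then $\chi$ is supported in $I$, $\int\chi=1$ and $\int|\psi|\chi^2\le C_0/\log(1/\delta)$. As $\delta\to0$, $z$ tends uniformly to $G_0(\cdot,s_0)$, which is nonzero on $(0,s_0]$. We can therefore fix $\delta$ with $\int_I|\psi|(z^2-\chi^2)/y_*>0$. We then fix $\eta>0$ so small that the bounded function
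\[
\beta=\mathbf 1_I\Big(\frac{z^2-\chi^2}{2y_*^2}-\eta\Big)
\]
satisfies $\int_0^T|\psi|\beta y_*>0$.

\textbf{Step 2.} We adjust the first component.

Let $b_\varepsilon=(1+\varepsilon\beta)b_0$. By \eqref{id} and $D(T)=0$,
\[
y[b_\varepsilon](T)=-\varepsilon\int_0^T|\psi|\,\beta\,y[b_\varepsilon]<0
\]
for small $\varepsilon>0$. So $y_\varepsilon=y[r_\varepsilon b_\varepsilon]$ vanishes at $T$ for some $r_\varepsilon\in(0,1)$. Lemma \ref{scalar} forces $r_\varepsilon(1+\varepsilon\|\beta\|_{L^\infty})\ge1$. Hence $r_\varepsilon\to1$ and $y_\varepsilon\to y_*$ uniformly as $\varepsilon\to0$.

\textbf{Step 3.} We combine the two components.

Put $Y=(y_\varepsilon,\sqrt\varepsilon\,z)$ and $h=(r_\varepsilon b_\varepsilon y_\varepsilon,\sqrt\varepsilon\,\chi)$. Then $Y=\G(h,0,0)\ne0$. Off $I$ we have $|h|\le r_\varepsilon|Y|$. On $I$,
\[
\varepsilon^{-1}\big(|h|^2-|Y|^2\big)\le(2\beta+\varepsilon\beta^2)y_\varepsilon^2+\chi^2-z^2\longrightarrow-2\eta y_*^2
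\]
uniformly, and $\min_Iy_*>0$. So for a fixed small $\varepsilon$ there is $L<1$ with $|h|\le L|Y|$ a.e.\ on $J$.
\end{proof}

\begin{theorem}\label{const}
Let $\ell=(L,0,0)$ with a constant $L\ge0$. Every BFFDVI in $\R^n$ satisfying (H$_1$)--(H$_3$) has a mild solution if and only if
\[
LT^q<\lambda_1(q)\quad(n=1),\qquad\qquad LT^q<\lambda_2(q)\quad(n\ge2).
\]
The thresholds have the following properties.
\begin{enumerate}[(i)]
\item $\lambda_1(2)=\lambda_2(2)=\pi^2$, and $\lambda_2(q)<\lambda_1(q)$ for $1<q<2$.
\item $\displaystyle\lambda_2(q)\ge\Gamma(q+1)\left(\frac{6(q+1)(4q^2-1)}{6+q(q-1)(2q-1)(2q-3)}\right)^{1/2}\ge\sqrt6\,\Gamma(q+1)$.
\item As $q\downarrow1$, $\lambda_1(q)\to\infty$, whereas $\limsup\lambda_2(q)\le2\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence follows from Theorem \ref{main} and Lemmas \ref{alt} and \ref{scalar}.

(i) For $q=2$ and $w=1$ the norm in \eqref{lam2} is $\pi^{-2}$. So $\pi^2\le\lambda_2(2)\le\lambda_1(2)=\pi^2$. The rest is Lemma \ref{gap}.

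(ii) Take $w=1$ and $T=1$, and bound the operator norm by the Hilbert--Schmidt norm. Expanding the square gives
\begin{align*}
\Gamma(q)^2\iint G_0^2&=\frac1{2q(2q-1)}+\frac1{3(2q-1)}-\frac1{q^2}+\frac2{q(q+1)(2q+1)}\\
&=\frac{6+q(q-1)(2q-1)(2q-3)}{6q^2(q+1)(4q^2-1)}.
\end{align*}
This is the first inequality. The second holds because $(q+1)(4q^2-1)=6+(q-1)(4q^2+8q+7)$ and $q(2q-1)(2q-3)\le6$.

(iii) As $q\downarrow1$, $E_{q,q}(\zeta)\to e^\zeta$ and $E_{q,2}(\zeta)\to(e^\zeta-1)/\zeta$ locally uniformly in $\mathbb C$. The first limit gives $x_q\to\infty$, and so $\lambda_1(q)\to\infty$. By the second limit and Hurwitz's theorem, $E_{q,2}$ has a zero $\zeta_q\to2\pi i$. The function $y(t)=tE_{q,2}(\zeta_qt^q)$ takes values in $\mathbb C=\R^2$, solves $y=t+I^q(\zeta_qy)$ and vanishes at $1$. Hence $\lambda_2(q)\le|\zeta_q|$.
\end{proof}

\begin{remark}\label{compare}
By (ii), both thresholds exceed the constant in \eqref{old} by a factor of at least $2\sqrt6$; at $q=2$ the factor is $\pi^2$. The scalar condition of \cite[Theorem 5]{CDH} requires $LT^q<x_q^q$, and $x_q^q<\lambda_1(q)$ for every $q<2$. By \eqref{disc} and the construction following it, $L^{-1/q}X_q$ is the optimal separation length for Carath\'eodory $L$-Lipschitz right-hand sides.

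The best threshold obtainable by replacing $G_0$ with $|G_0|$ is $1/\varrho$, where $\varrho$ is the spectral radius of the operator $B$ with kernel $|G_0|$ and $T=1$. For $q<2$ we have $1/\varrho<\lambda_2(q)$. To see this, take a nonzero planar solution of \eqref{hom} with $L=\lambda_2(q)$, so that $|y|\le B|h_0|\le LB|y|$. Suppose $L\varrho\le1$. Pairing with the positive eigenfunction of $B^*$ given by Jentzsch's theorem forces equality throughout. Then $|h_0|=L|y|>0$ a.e., and for each $t\in(0,1)$ the direction of $G_0(t,s)h_0(s)$ is the same for a.e.\ $s$. But by \eqref{factor}, $G_0(t,\cdot)$ changes sign at exactly one point, which lies in $(0,t)$. This point cannot be the same for all $t$, so we have a contradiction.
\end{remark}

\section{Stability results for BFFDVI}

Let $\theta=(\xi,\varsigma)$ range over a product $X_1\times X_2$ of metric spaces. As in \cite{Wu}, the perturbed problem (PBFFDVI) is \eqref{P} with $S$ replaced by $\widehat S(\cdot,\xi)$ and $K$ by $\widehat K(\varsigma)$. Denote its set of mild solutions by $\Sigma(\theta)$. We assume the following.
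\begin{enumerate}
\item[(H$_4$)] $\wF$ is measurable in $t$ and $L_F$-Lipschitz in $z$ for the Hausdorff distance, and $\wF(\cdot,0)$ is integrably bounded.
\item[(H$_5$)] $g,c_1,c_2$ are continuous, and Lipschitz in $z$ with constants $L_g,L_{c_1},L_{c_2}$. Moreover $|g|\le\eta_g$, and $Q$ is $L_Q$-Lipschitz in $(t,z)$.
\item[(H$_6$)] $\widehat S$ is continuous, and strongly monotone in its first variable with a constant $m_{\widehat S}>0$ independent of $\xi$. The map $\widehat K$ is continuous and has nonempty compact convex values.
\end{enumerate}

\begin{theorem}\label{stab}
Assume (H$_4$)--(H$_6$). Fix $\theta^*=(\xi^*,\varsigma^*)$ and let $\eta=\max\{|u|:u\in\widehat K(\varsigma^*)\}$. Suppose that
\[
\ell=\big(L_F+L_g\eta+\eta_gL_Q/m_{\widehat S},\;L_{c_1},\;L_{c_2}\big)
\]
is nonresonant in $\R^n$, for instance that $\mu(\ell)<1$. Then for $\theta$ near $\theta^*$ the set $\Sigma(\theta)$ is nonempty and compact in $C(J,\R^n)\times C(J,\R^m)$, and $H(\Sigma(\theta),\Sigma(\theta^*))\to0$ as $\theta\to\theta^*$. In particular, $\Sigma$ is both u.s.c.\ and l.s.c.\ at $\theta^*$.
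\end{theorem}

\begin{proof}
By Lemma \ref{apriori}, $\ell'=\ell+(L_g\varepsilon,0,0)$ is nonresonant for some $\varepsilon>0$. Let $C$ be its constant in \eqref{est}. We consider only $\theta$ so close to $\theta^*$ that $|u|\le\eta+\varepsilon$ on $\widehat K(\varsigma)$.

\textbf{Step 1.} We solve the VI.

By strong monotonicity, the perturbed VI has a unique solution $u_\theta(t,z)$, and $u_\theta$ is $L_Q/m_{\widehat S}$-Lipschitz. Let $\theta_j\to\theta^*$. Every limit point of $u_{\theta_j}(t,z)$ lies in $\widehat K(\varsigma^*)$, since $\widehat K$ is u.s.c. It solves the VI for $\theta^*$, since $\widehat K$ is l.s.c.\ and $\widehat S$ is continuous. So $u_\theta\to u_{\theta^*}$ pointwise, and by equicontinuity uniformly on bounded sets. Also, $z\mapsto g(t,z)u_\theta(t,z)$ is $(\ell_0'-L_F)$-Lipschitz.

\textbf{Step 2.} The solution sets are nonempty and compact.

Assumptions (H$_1$)--(H$_3$) hold for $\ell'$ with a function $a$ independent of $\theta$, and \eqref{growth} holds for every $f\in\wF(t,z)$. Lemma \ref{alt} gives $\Sigma(\theta)\ne\emptyset$, and \eqref{est} gives $\|y\|_C\le R:=3C\|a\|_{L^1}$ for every solution. Since $\G$ is compact, any sequence in $\Sigma(\theta)$ has a subsequence along which $y_j$, and hence $u_j=u_\theta(\cdot,y_j)$, converge uniformly. Lemma \ref{weak}, applied to the selections $f_j$, shows that the limit is in $\Sigma(\theta)$.

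\textbf{Step 3.} We compare solutions for two parameters.

Let $\delta(\theta)=\max\{|u_\theta(t,z)-u_{\theta^*}(t,z)|:t\in J,\ |z|\le R\}$, which tends to $0$ by Step 1. Let $\theta',\theta''$ be $\theta,\theta^*$ in either order, and take $(y',u')\in\Sigma(\theta')$ with selection $f'$. Following Filippov \cite{Fi}, let $p(t,z)$ be the point of $\wF(t,z)$ nearest to $f'(t)$. Since $\wF$ has compact convex values, $p$ is a Carath\'eodory function, and
\[
|p(t,z)-f'(t)|\le L_F|z-y'(t)|.
\]
Apply Lemma \ref{alt} at the parameter $\theta''$, with $\{p\}$ in place of $\wF$. This gives $(y'',u'')\in\Sigma(\theta'')$ such that $y''-y'=\G h$ with
\[
|h_0|\le\ell_0'|y''-y'|+\eta_g\delta(\theta),\qquad|h_i|\le L_{c_i}|y''-y'|\quad(i=1,2).
\]
By \eqref{est} and Step 1,
\[
\|y''-y'\|_C\le CT\eta_g\,\delta(\theta),\qquad\|u''-u'\|_C\le\big(1+CT\eta_gL_Q/m_{\widehat S}\big)\delta(\theta).
\]
So $H(\Sigma(\theta),\Sigma(\theta^*))=O(\delta(\theta))$. As $\Sigma(\theta^*)$ is compact, both semicontinuity properties follow.
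\end{proof}

\begin{remark}
Upper semicontinuity is proved in \cite[Theorem 4.1]{Wu} for bounded $F,c_1,c_2$ under the condition $\widetilde\lambda=2\ell_0T^q/\Gamma(q+1)+(\ell_1+\ell_2)T<1$. This condition implies nonresonance, because \eqref{hom} gives $\|y\|_C\le\widetilde\lambda\|y\|_C$. Theorem \ref{stab} therefore answers the question on lower semicontinuity raised in \cite[Section 6]{Wu}, under weaker hypotheses. For fixed point sets of set-valued contractions, continuity of this kind is due to Lim \cite{Lim}.
\end{remark}

\section{Numerical examples}

\begin{example}
Let $n=m=2$, $q=1.6$, $T=0.7$ and $K=[0,\infty)^2$, and let $\mathbb B$ be the closed unit disc. Take $g=7\,\mathrm{Id}$ and
\begin{gather*}
[F_{(t,z)}]_\alpha=4(z_2,-z_1)+(1-\alpha)\sqrt{|z|}\,\mathbb B,\qquad S(u)=(u_1-u_2)(1,-1),\qquad Q(t,z)=(z_1+t)(-1,1),\\
c_1(t,z)=(1.2\sin z_1,0),\qquad c_2(t,z)=(0,0.9\cos z_2).
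\end{gather*}
Here $F$ is neither bounded nor Lipschitz, $Q$ is unbounded, and $S$ is monotone but not coercive. The solution set of the VI is the ray $\{u\in K:u_1-u_2=z_1+t\}$, which contains a point of norm $|z_1+t|$. With this point and $f=4(z_2,-z_1)$ we have $|f+gu|\le4.9+11|z|$. So (H$_1$)--(H$_3$) hold with $\ell=(11,0,0)$. Theorem \ref{const}(ii) gives
\[
LT^q<6.22<6.77<\lambda_2(1.6),
\]
and a mild solution exists. The right-hand side of \eqref{old} is less than $0.72$ here.
\end{example}

\begin{example}
Identify $\R^2$ with $\mathbb C$. By Theorem \ref{const}(iii) and its proof, we can choose $q$ so close to $1$ that $\lambda_1(q)>1000$ and $E_{q,2}$ has a zero $\zeta$ with $|\zeta|<7$. Let $T=1$, $\wF=\{0\}$, $c_1=c_2=0$, $K=\R^2$, $g=\mathrm{Id}$, $S(u)=u$ and $Q(t,z)=-\zeta z-t$. Then \eqref{P} becomes
\[
{}^C_0D^q_ty=\zeta y+t,\qquad y(0)=y(1)=0.
\]
The solutions of the equation with $y(0)=0$ are $y(t)=-t/\zeta+c\,tE_{q,2}(\zeta t^q)$, $c\in\mathbb C$. All of them have $y(1)=-1/\zeta\ne0$. So this planar problem, with growth rate below $7$, has no solution. For the same $q$ and $T$, every scalar problem satisfying (H$_1$)--(H$_3$) with $\ell=(1000,0,0)$ is solvable.
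\end{example}

\section{Conclusions}

For $n\ge2$, the condition $\mu(\ell)<1$ describes exactly the linear growth rates, in the equation and in the boundary conditions, that guarantee solvability of the BFFDVI. For a constant rate and bounded boundary terms there are two sharp thresholds, one for $n=1$ and one for all $n\ge2$, and they agree only when $q=2$. The same nonresonance condition, imposed on the Lipschitz constants, makes the solution map of the PBFFDVI continuous.

Two questions remain. The constant $\lambda_2(q)$ is given by the variational formula \eqref{lam2}, and we have no closed form for it when $q<2$. For $n=1$ and general $\ell$, nonresonance is still necessary and sufficient and $\mu(\ell)<1$ is sufficient, but we have computed the exact scalar condition only for $\ell=(L,0,0)$.

\end{document}
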